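\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\tran}{^{\mathsf{T}}}
\newcommand{\kl}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\pprod}{\mathcal{P}_{\mathrm{prod}}}
\newcommand{\imp}{\Delta_{\mathrm{MFVI}}}
\newcommand{\avgimp}{\overline{\Delta}_{\mathrm{MFVI}}}

\title{A Short Proof of the Stationarity Theorem \\ for Rotated Mean-Field Variational Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Chen and Liu: if the standard Gaussian is an optimal mean-field approximation of a density in almost every rotated coordinate system, then the density is itself standard Gaussian. The proof perturbs the Gaussian by a cosine wave in one coordinate, and then averages these waves into a bump around an arbitrary point. Beyond elementary integration, it uses only the inequality $\log(1+a)\le a$ and the characteristic function of a Gaussian.

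The argument needs neither the mean-field optimality equation nor polynomial expansions. It applies to every positive continuous density at finite Kullback--Leibler divergence from the Gaussian, and it gives an explicit lower bound on the progress made under a random rotation.
\end{abstract}

\section{Introduction}

Posterior distributions in Bayesian statistics are usually known only up to a constant factor and are hard to sample directly. Variational inference replaces such a target by the nearest member of a tractable family~\citep{blei2017}. In mean-field variational inference (MFVI), the family consists of product distributions. This keeps the computation cheap, but the result depends on the choice of axes.

\citet{chenliu} exploit this dependence. Their \emph{iterative Gaussianization} algorithm rotates the target, performs MFVI, uses the solution to transport the target toward the standard Gaussian, and repeats. Their central theoretical result~\citep[Theorem~3.1]{chenliu} says that the standard Gaussian is the only target on which almost every rotation fails to make progress. The proof starts from the mean-field optimality equation and shows that the Hermite coefficients of the score of the target, relative to the Gaussian, all vanish. One may ask: \emph{Can we instead write down a product distribution that makes progress?}

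We show that the Gaussian density multiplied by a small cosine ripple suffices. Our contributions are the following:
\begin{enumerate}
\item We prove the theorem by evaluating the variational objective at these explicit densities and averaging over their frequency. No result of~\citep{chenliu} is used, and no density or uniqueness theorem is invoked.
\item We replace the differentiability and polynomial-growth assumptions by continuity and finiteness of the objective at the Gaussian. The same computation bounds the expected progress from below.
\end{enumerate}

Section~\ref{sec: background} fixes the setting and reviews earlier work. Section~\ref{sec: stationarity} states the results and compares the proofs, and Section~\ref{sec: conclusion} gives closing remarks. The complete proof of the theorem is in Appendix~\ref{prf: main}.

\section{MFVI in rotated coordinates}
\label{sec: background}

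Write $\gamma=\N(0,I_d)$, and identify distributions with their densities. The law of $T(X)$ for $X\sim p$ is denoted by $T\#p$, and $\kl{q}{p}=\E_q[\log(q/p)]$ is the Kullback--Leibler (KL) divergence. Throughout, the target $p$ is a probability density on $\R^d$ such that
\begin{align}\label{equ: assumption}
p \text{ is positive and continuous},\qquad \kl{\gamma}{p}<\infty .
\end{align}
In~\citep{chenliu}, $p$ is $C^1$ and both $\log p$ and $\nabla\log p$ grow at most polynomially, which implies~\eqref{equ: assumption}. The log-density ratio $r=\log(p/\gamma)$ belongs to $L^1(\gamma)$, because its positive part is at most $p/\gamma$ and $\E_\gamma[r]=-\kl{\gamma}{p}$ is finite.

\subsection{The MFVI improvement}

Let $\mathcal F$ be the class of maps $F(x)=(F_1(x_1),\dots,F_d(x_d))$ in which each $F_i$ is a $C^2$-diffeomorphism of $\R$. Following~\citep{chenliu}, define the \emph{MFVI improvement}
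\begin{align*}
\imp(p)=\kl{\gamma}{p}-\inf_{F\in\mathcal F}\kl{F\#\gamma}{p}\;\geq 0 .
\end{align*}
The infimum covers the class $\pprod$ of products of positive $C^1$ univariate densities. Indeed, such a product equals $F\#\gamma$ for $F_i=Q_i^{-1}\circ\Phi$, where $Q_i$ is its $i$-th marginal distribution function and $\Phi$ is that of $\N(0,1)$.

Orthogonal matrices $R\in O(d)$ preserve both $\gamma$ and the KL divergence. The definition of $\imp$ therefore gives
\begin{align}\label{equ: competitor}
\imp(R\#p)\ \geq\ \kl{\gamma}{p}-\kl{q}{p}\qquad\text{whenever } R\#q\in\pprod .
\end{align}
This is the only property of MFVI that we use.

\subsection{Iterative Gaussianization}

Starting from $p^{(0)}=p$, the algorithm of~\citep{chenliu} picks $R_k\in O(d)$, takes a minimizer $F_k$ of $\kl{F\#\gamma}{R_k\#p^{(k-1)}}$ over $\mathcal F$, and sets $p^{(k)}=(F_k^{-1}\circ R_k)\#p^{(k-1)}$. This step lowers $\kl{\gamma}{\cdot}$ by $\imp(R_k\#p^{(k-1)})$. Each iterate is the image of $p$ under a $C^2$-diffeomorphism and has no larger divergence, so it inherits~\eqref{equ: assumption}.

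\subsection{Related work}

\paragraph{Gaussianization and rotated MFVI}
Alternating rotations with coordinatewise maps originates in density estimation~\citep{chen2000,laparra2011}. There, a fixed point has Gaussian one-dimensional marginals, and the Cram\'er--Wold theorem~\citep{cramer1936} identifies it. For MFVI, stationarity constrains $\log(p/\gamma)$ rather than the marginals of $p$. The observation that it makes $\log(p/\gamma)$ uncorrelated with \emph{ridge functions}, that is, functions of a single projection $\theta\tran x$, is due to \citet[Appendix~B.1]{chenliu}. Theirs is the closest earlier work, and we know of no other proof of their theorem. \citet{sheng2025} study joint optimization over one rotation and one product distribution.

\paragraph{Projection pursuit}
Multiplying a density by a ridge function in order to reduce a KL divergence is the basic step of projection pursuit density estimation~\citep{friedman1984,huber1985}. Our trial densities have this form, although the divergence here is taken in the opposite direction.

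\paragraph{Averages of ridge functions}
The representation of a Gaussian kernel as an average of cosines underlies the classical smoothing proof of uniqueness for Fourier transforms, as well as random Fourier features~\citep{rahimi2007}. Steps~2 and~3 of our proof are that classical argument, written out for the case at hand. Proofs of the Cram\'er--Wold theorem by \citet{walther1997} and \citet{lyons2018} likewise pass from half-spaces to radial kernels. We claim none of these devices as new. Our contribution is to apply them directly to the MFVI objective.

\section{Stationarity guarantee}
\label{sec: stationarity}

The following statement contains~\citep[Theorem~3.1]{chenliu}.

\begin{thm}[Uniqueness of the stationary target]\label{thm: main}
Let $p$ satisfy~\eqref{equ: assumption}. If $\imp(R\#p)=0$ for Haar-almost every $R\in O(d)$, then $p=\gamma$.
\end{thm}
See Appendix~\ref{prf: main} for the proof.

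The idea is as follows. If $p\neq\gamma$, then $r$ exceeds its Gaussian mean near some point $y$, so adding a narrow bump to $\gamma$ at $y$ would lower the objective. A bump is not an admissible perturbation, but it is an average of cosine waves, and each wave is admissible once its direction is made a coordinate axis. The first-order change in the objective is linear in the perturbation, so a positive fraction of the waves must lower the objective too.

For comparison, \citep[Appendix~B.1]{chenliu} contains a full proof and a shorter conceptual outline. Both begin with the mean-field optimality equation, which is imported from~\citep{arnese2024} under growth conditions. The full proof continues with the completeness of the Hermite basis, the Hermite addition formula, Gaussian integration by parts, and an identity of coefficients in each degree. The outline instead differentiates a conditional expectation of $r$ and appeals to the density in $L^2(\gamma)$ of the span of the powers $(\theta\tran x)^n$. We need none of these ingredients. Bounded perturbations remove all differentiation of $p$, and a single average replaces the approximation theory. That average also disposes of the exceptional null set of rotations.

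Because the proof rests on an inequality, it is quantitative. Let $\avgimp(p)$ be the Haar average of $\imp(R\#p)$, and set
\begin{align*}
k_{y,s}(x)=\exp\Big(-\frac{\|x-y\|^2}{2s^2}\Big),\qquad
D(p)=\sup_{y\in\R^d,\ s>0}\big|\mathrm{Cov}_\gamma(r,k_{y,s})\big| .
\end{align*}

\begin{prop}[Progress under a random rotation]\label{prop: bound}
Let $p$ satisfy~\eqref{equ: assumption}. Then $D(p)>0$ unless $p=\gamma$, and
\begin{align*}
\avgimp(p)\ \geq\ \tfrac14\min\{1,D(p)\}^2 .
\end{align*}
\end{prop}
See Appendix~\ref{prf: bound} for the proof.

Since the iterates inherit~\eqref{equ: assumption}, both results apply at every stage of iterative Gaussianization, with no growth condition on $p^{(k)}$ to verify.

\section{Conclusions}
\label{sec: conclusion}

Cosine perturbations in a single coordinate already detect every non-Gaussian target, and this gives an elementary proof of the stationarity theorem. Like the original result, ours identifies the stationary target but does not show that the iterates converge to it. Proposition~\ref{prop: bound} would yield convergence in KL divergence under uniformly random rotations if $D(p^{(k)})\to0$ could be shown to force $\kl{\gamma}{p^{(k)}}\to0$. We do not address that question.

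\appendix

\section{Proofs for Section~\ref{sec: stationarity}}

\subsection{Proof of Theorem~\ref{thm: main}}
\label{prf: main}

\begin{proof}
Let $g=(r-\E_\gamma[r])\,\gamma$, a continuous and Lebesgue-integrable function. Fix $y\in\R^d$.

\medskip\noindent\emph{Step 1: perturb by a wave.}
Let $R\in O(d)$ have first row $\theta\tran$, let $t\geq0$, and put
\begin{align*}
u(x)=\cos\big(t\,\theta\tran(x-y)\big),\qquad v=u-\E_\gamma[u].
\end{align*}
Then $|v|\leq2$, $\E_\gamma[v]=0$, $\E_\gamma[v^2]\leq1$, and $\E_\gamma[vr]=\int gu$. For $|\varepsilon|<1/2$, the function $q=(1+\varepsilon v)\gamma$ is a smooth positive probability density. Since $v(x)$ depends only on the first coordinate of $Rx$, we have $R\#q\in\pprod$. By $\log(1+a)\leq a$,
\begin{align*}
\kl{q}{p}
&=\E_\gamma\big[(1+\varepsilon v)\big(\log(1+\varepsilon v)-r\big)\big]\\
&\leq\E_\gamma\big[(1+\varepsilon v)(\varepsilon v-r)\big]
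\ \leq\ \varepsilon^2+\kl{\gamma}{p}-\varepsilon\int gu .
\end{align*}
Together with~\eqref{equ: competitor}, this gives
\begin{align}\label{equ: wave}
\imp(R\#p)\ \geq\ \varepsilon\int g(x)\cos\big(t\,\theta\tran(x-y)\big)\,\rd x-\varepsilon^2 .
\end{align}

\medskip\noindent\emph{Step 2: average the waves into a bump.}
Fix $s>0$. Let $R$ be Haar distributed, and let $t=\|Z\|/s$ for an independent $Z\sim\gamma$. As $\theta$ is uniform on the sphere, $t\theta\sim\N(0,s^{-2}I_d)$, and hence
\begin{align}\label{equ: bump}
\E\cos\big(t\,\theta\tran(x-y)\big)=e^{-\|x-y\|^2/(2s^2)}=k_{y,s}(x).
\end{align}
By hypothesis, the left side of~\eqref{equ: wave} is almost surely zero. Taking expectations, with Fubini's theorem justified by $g\in L^1$, we get $\varepsilon\int g\,k_{y,s}\leq\varepsilon^2$. Dividing by $\varepsilon>0$ and letting $\varepsilon\downarrow0$,
\begin{align}\label{equ: nonpositive}
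\int g\,k_{y,s}\leq0\qquad\text{for all } s>0 .
\end{align}

\medskip\noindent\emph{Step 3: shrink the bump.}
If $g(y)>0$, then $g\geq c>0$ on some ball $B(y,2\delta)$, so
\begin{align*}
\int g\,k_{y,s}\ \geq\ c\,\mathrm{vol}\big(B(y,\delta)\big)\,e^{-\delta^2/(2s^2)}-\|g\|_{L^1}\,e^{-2\delta^2/s^2}.
\end{align*}
The right side is positive for small $s$, contradicting~\eqref{equ: nonpositive}. Thus $g(y)\leq0$ for every $y$, which means that $r\leq\E_\gamma[r]=-\kl{\gamma}{p}\leq0$ everywhere. So $p\leq\gamma$, and since both integrate to one, $p=\gamma$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop: bound}}
\label{prf: bound}

\begin{proof}
Note that $\mathrm{Cov}_\gamma(r,k_{y,s})=\int g\,k_{y,s}$. If $D(p)=0$, then~\eqref{equ: nonpositive} holds for every $y$, and Step~3 gives $p=\gamma$.

For the bound, fix $y$ and $s$ and write $b=\int g\,k_{y,s}$. Neither~\eqref{equ: wave} nor~\eqref{equ: bump} uses stationarity. Averaging the first by means of the second gives $\avgimp(p)\geq\varepsilon b-\varepsilon^2$ for $|\varepsilon|<1/2$, and by continuity for $|\varepsilon|\leq1/2$. The choice $\varepsilon=\frac12\operatorname{sign}(b)\min\{1,|b|\}$ yields $\avgimp(p)\geq\frac14\min\{1,|b|\}^2$. Now take the supremum over $y$ and $s$.
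\end{proof}

\begin{thebibliography}{12}

\bibitem[Arnese and Lacker(2024)]{arnese2024}
M.~Arnese and D.~Lacker.
\newblock Convergence of coordinate ascent variational inference for log-concave measures via optimal transport.
\newblock arXiv:2404.08792, 2024.

\bibitem[Blei et~al.(2017)]{blei2017}
D.~M. Blei, A.~Kucukelbir, and J.~D. McAuliffe.
\newblock Variational inference: A review for statisticians.
\newblock \emph{Journal of the American Statistical Association}, 112(518):859--877, 2017.

\bibitem[Chen and Gopinath(2000)]{chen2000}
S.~Chen and R.~Gopinath.
\newblock Gaussianization.
\newblock \emph{Advances in Neural Information Processing Systems}, 13, 2000.

\bibitem[Chen and Liu(2025)]{chenliu}
Y.~Chen and S.~Liu.
\newblock Rotated mean-field variational inference and iterative {G}aussianization.
\newblock arXiv:2510.07732, 2025. Numbering refers to the version of July 2026.

\bibitem[Cram\'er and Wold(1936)]{cramer1936}
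H.~Cram\'er and H.~Wold.
\newblock Some theorems on distribution functions.
\newblock \emph{Journal of the London Mathematical Society}, 11(4):290--294, 1936.

\bibitem[Friedman et~al.(1984)]{friedman1984}
J.~H. Friedman, W.~Stuetzle, and A.~Schroeder.
\newblock Projection pursuit density estimation.
\newblock \emph{Journal of the American Statistical Association}, 79(387):599--608, 1984.

\bibitem[Huber(1985)]{huber1985}
P.~J. Huber.
\newblock Projection pursuit.
\newblock \emph{The Annals of Statistics}, 13(2):435--475, 1985.

\bibitem[Laparra et~al.(2011)]{laparra2011}
V.~Laparra, G.~Camps-Valls, and J.~Malo.
\newblock Iterative {G}aussianization: from {ICA} to random rotations.
\newblock \emph{IEEE Transactions on Neural Networks}, 22(4):537--549, 2011.

\bibitem[Lyons and Zumbrun(2018)]{lyons2018}
R.~Lyons and K.~Zumbrun.
\newblock A calculus proof of the {C}ram\'er--{W}old theorem.
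\newblock \emph{Proceedings of the American Mathematical Society}, 146(3):1331--1334, 2018.

\bibitem[Rahimi and Recht(2007)]{rahimi2007}
A.~Rahimi and B.~Recht.
\newblock Random features for large-scale kernel machines.
\newblock \emph{Advances in Neural Information Processing Systems}, 20, 2007.

\bibitem[Sheng et~al.(2025)]{sheng2025}
S.~Sheng, B.~Wu, and A.~Gonz\'alez-Sanz.
\newblock Mode collapse of mean-field variational inference.
\newblock arXiv:2510.17063, 2025.

\bibitem[Walther(1997)]{walther1997}
G.~Walther.
\newblock On a conjecture concerning a theorem of {C}ram\'er and {W}old.
\newblock \emph{Journal of Multivariate Analysis}, 63(2):313--319, 1997.

\end{thebibliography}
\end{document}
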